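\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fM}{\mathfrak M}
\newcommand{\e}{\mathbf e}

\begin{document}
\title{Optimal $N$-ary ECOC Matrices Near Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recursive construction of square $N$-ary error-correcting output code (ECOC) matrices is given in which dimensions can be added as well as multiplied. For every prime power $N\ge3$ it yields matrices of maximum total Hamming distance in every dimension $n$ divisible by $(2N)^{C\log^*n}$, where $\log^*$ is the iterated logarithm and $C$ depends only on $N$. The construction of Nguyen et al.\ requires $N$ prime and $n=N^k$. After truncation, every large dimension admits a matrix whose row and column distances are at least $(1-1/N)n-(2N)^{C\log^*n}$. This loss grows more slowly than any fixed iterate of the logarithm. The underlying result is that for every $m\ge2$ there is a generalized Hadamard matrix over $\F_N$ of order $(2N)^tm$ with $t=O(\log^*m)$.
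\end{abstract}

\section{Introduction}

In ECOC classification \cite{db}, the rows of a coding matrix represent classes and each column specifies the task of one base learner. Widely separated rows let the ensemble correct errors, and widely separated columns keep the learners different. Hadamard matrices serve both purposes in the binary case \cite{gs}. Alphabets of $N>2$ symbols were studied in \cite{zhou} using random matrices.

Nguyen, Lavalva, Ho, Khan and Kaegi \cite[Theorem 12]{source} constructed, for primes $N\ge3$ and $n=N^k$, an $n\times n$ matrix with row and column distance $(1-1/N)n$ and with no constant or complementary columns. For any other number of classes a larger matrix has to be truncated. Since the powers of $N$ are far apart, this can cost a constant fraction of the distance. Their paper leaves other dimensions, and the reduction of this loss, for future work.

In this paper we reach the same distance, for every prime power $N\ge3$, on a set of dimensions whose gaps near $n$ are at most $(2N)^{C\log^*n}$. Here $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$. The truncation loss falls from order $n$ to below $\log\log\cdots\log n$, for any fixed number of logarithms. The result is Theorem \ref{th:main}, and its proof is in the Appendix. We also record a short construction that gives infinitely many optimal matrices for every base, including $N=6$.

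\section{Related Work}

Our matrices are generalized Hadamard matrices. Classical examples have order $N^k$, or $2^jN^k$ with $j\le k$ \cite{butson,jungnickel}. De Launey and Dawson \cite{dd} obtained order $hq$ over $\F_q$ for every real Hadamard order $h$ and every odd prime power $q$ above a threshold exponential in $h$. For fixed odd $N$ this produces orders with any prescribed factor $m$, but the exponent of $N$ is at least linear in $m$. We know of no earlier sublogarithmic exponent for any $N\ge3$. Cyclotomic matrices \cite{sidelnikov} come within a constant of the optimal distance near prime powers $q\equiv1\pmod N$. In general dimensions, however, the known bounds on gaps between primes only bound their loss by a power of $n$.

Much more is known for $N=2$. Seberry \cite{seberry} and Craigen \cite{craigen} constructed Hadamard matrices of order $2^tm$ with $t=O(\log m)$, and multi-base expansions give $t=o(\log m)$ (see \cite{mark} and \cite[Section 3]{young}). Kolpakov \cite{kolpakov} obtained logarithmic gaps by adding and multiplying lengths of polynomial matrices, and a $\log^*$ bound claimed by Kolpakov is recorded in \cite{survey}. Young obtained gaps $O(8^{\log^*x})$, even for symmetric matrices, as reported in \cite[Appendix D]{han}. We know these last results through the accounts in \cite{survey,han} and have not compared their proofs with ours. We claim nothing new for $N=2$. Our contribution is a gap bound of the same form for all other prime powers.

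Several ingredients are borrowed. The arrays used below are complete complementary codes, and their product rule is standard \cite{ccc}. Adding lengths through a $2\times2$ block matrix follows the binary constructions \cite{craigen,kolpakov}. That step needs the sign $-1$, which is not available as a symbol when $N\ge3$. We obtain it from Gauss sums, in the spirit of Butson \cite{butson}. The change of basis in Lemma \ref{le:commute} is a shift-and-multiply basis \cite{werner}, and Lemma \ref{le:circle} uses the circle method with Vinogradov's bilinear estimate.

\section{ECOC Matrices}

Let $M$ be an $n\times n$ matrix over an alphabet of size $N$. The Hamming distance of two words counts the positions where they differ.

\begin{definition}
The \textbf{row distance} $d_r(M)$ and \textbf{column distance} $d_c(M)$ are the least distances between two rows and between two columns of $M$. The \textbf{total distance} is $d_T(M)=d_r(M)+d_c(M)$.
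\end{definition}

Two further requirements are imposed in \cite{source}, whose labels we keep.
\begin{itemize}
\item[P3.] No column is obtained from another by permuting the alphabet.
\item[P4.] No column is constant.
\end{itemize}

\subsection{Optimal ECOC Matrices}

\begin{definition}
The matrix $M$ is \textbf{optimal} if it maximizes $d_T$ among all $N$-ary $n\times n$ matrices. It is an \textbf{optimal ECOC} matrix if it also satisfies P3 and P4.
\end{definition}

In \cite{source}, optimality for $N\ge3$ is defined by the equation $d_T=2(1-1/N)n$. Plotkin's classical argument \cite{plotkin} shows that this value is a true maximum when $n>N$. Its case $N=2$ is Conjecture 3 of \cite{source}.

\begin{lemma}\label{le:plotkin}
If $n>N$, then $d_T(M)\le2\lceil(1-1/N)n\rceil$.
\end{lemma}
\begin{proof}
A column separates at most $(1-1/N)n^2$ ordered pairs of rows. Thus $d_r(M)\le(1-1/N)n^2/(n-1)<(1-1/N)n+1$. The same holds for $d_c(M)$.
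\end{proof}

\section{$N$-ary ECOC Matrices}

Let $N$ be a prime power and use $\F_N$ as the alphabet. We compute in the ring of complex-valued functions on the set of nontrivial additive characters $\psi$ of $\F_N$. An element $g\in\F_N$ is identified with the \textbf{symbol} $\langle g\rangle:\psi\mapsto\psi(g)$. Products and conjugates of symbols are symbols.

\begin{definition}
A \textbf{generalized Hadamard (GH) matrix} of order $n$ is an $n\times n$ matrix $H$ of symbols with $HH^*=nI$.
\end{definition}

By Fourier inversion, this says that the difference of two distinct rows contains every element of $\F_N$ exactly $n/N$ times. The same holds for columns, because $H^*H=nI$. So all row and column distances equal $(1-1/N)n$.

The recursion takes place among matrices of Laurent polynomials in $z$, where $*$ also sends $z$ to $z^{-1}$. Write $[m]=\{0,\dots,m-1\}$.

\begin{definition}
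A square matrix $U(z)$ is \textbf{paraunitary} if $UU^*=cI$ for a real number $c>0$. It is \textbf{flat with support} $S\subset\Z$ if each entry has the form $\sum_{j\in S}g_jz^j$ with symbols $g_j$. A \textbf{$(K,S)$-array} is a $K\times K$ matrix with both properties. Put
\[
b=2N^6,\qquad \cS_t=\{b^tm:\text{a }(b^t,[m])\text{-array exists}\}\quad(t\ge1).
\]
\end{definition}

For a $(K,[m])$-array, comparing constant terms gives $c=Km$. Replacing $z$ by the cyclic shift matrix of order $m$ therefore gives a GH matrix of order $Km$. Thus every member of $\cS_t$ is the order of a GH matrix. The next lemma lists the steps of the construction.

\begin{lemma}\label{le:rules}
Let $t,u\ge1$.
\begin{enumerate}[(a)]
\item $b^t\in\cS_t$ and $b\cS_t\subset\cS_t\cap\cS_{t+1}$.
\item If $x,y\in\cS_t$, then $xy\in\cS_t$.
\item If $x,y\in\cS_t$, then $b^{2t+2}(x+y)\in\cS_{2t+1}$.
\item If $x\in\cS_t$ and $y\in\cS_u$, then $b^{2t+2u+13}\bigl(b^ux+(b^t+1)y\bigr)\in\cS_{t+2u+7}$.
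\end{enumerate}
\end{lemma}

Products leave $t$ unchanged, and rule (d) with bounded $u$ raises it by a constant. Alternating these two rules $O(\log^*Y)$ times produces $Y^{1-\varepsilon}$ orders below $Y$. Rule (c) doubles $t$, but it is needed only to bounded depth to pass from this dense set to all integers.

\begin{theorem}\label{th:gh}
For every prime power $N$ there is an integer $C_0$ such that a GH matrix over $\F_N$ of order $b^{2t}m$ exists for all integers $m\ge1$ and $t\ge\max(1,C_0\log^*m)$. In particular, one exists in every order $n\ge2$ divisible by $(2N)^{12C_0\log^*n}$.
\end{theorem}

The factor $2$ cannot be omitted in general. For $N=3$ the order $n=5\cdot3^k$ is impossible, since $|\det H|^2=n^n$ would be a norm from $\Z[e^{2\pi i/3}]$ containing the inert prime $5$ to an odd power. We can now state the main result.

\begin{theorem}\label{th:main}
Let $N\ge3$ be a prime power. There is an integer $C=C(N)$ such that the following hold with $\Gamma(n)=(2N)^{C\log^*n}$.
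\begin{enumerate}[(a)]
\item If $n>N$ is a power of $N$ or a multiple of $\Gamma(n)$, there is an optimal ECOC matrix $M$ of dimension $n$. Any two of its rows, and any two of its columns, are at distance exactly $(1-1/N)n$, so that
\[
d_T(M)=2\left(\frac{N-1}{N}\right)n.
\]
\item For every sufficiently large $n$ there is an $N$-ary $n\times n$ matrix $M$ satisfying P3 and P4 with
\[
d_r(M),\ d_c(M)\ \ge\ \left(\frac{N-1}{N}\right)n-\Gamma(n).
\]
\end{enumerate}
Hence the maximum total distance in dimension $n$ is $2(1-1/N)n+O(\Gamma(n))$.
\end{theorem}

Unlike the matrices of \cite{source}, these need not be symmetric. For arbitrary bases there is a sparser family, a simple variant of Paley's doubling \cite{paley} applied to the classical generalized conference matrices.

\begin{lemma}\label{le:anybase}
Let $N\ge2$ be any integer and let $q\equiv1\pmod N$ be a prime power. There is an optimal ECOC matrix of dimension $n=N(q+1)$.
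\end{lemma}
\begin{proof}
Fix a surjective homomorphism $\chi:\F_q^\times\to\Z_N$, and let $x,y$ run over representatives of the $q+1$ lines through the origin of $\F_q^2$. For $a,c\in\Z_N$, let the entry in row $(x,a)$ and column $(y,c)$ be $\chi(\det(x,y))+a+c$ if $x\ne y$, and $0$ if $x=y$.

For $x\ne x'$, the ratio $\det(x,y)/\det(x',y)$ takes each value in $\F_q^\times$ once as $y$ runs over the other representatives. So rows $(x,a)$ and $(x',a')$ agree in $(q-1)+1+1=n/N$ places. Distinct rows with $x=x'$ agree in $N\le n/N$ places. Columns behave in the same way, and Lemma \ref{le:plotkin} gives optimality.

Each column contains every symbol, which gives P4. A permutation carrying column $(y,c)$ to $(y,c')$ must be translation by $c'-c$ and must fix $0$, so $c=c'$. If $y\ne y'$, column $(y,c)$ is constant on the rows $(y,a)$ and column $(y',c')$ is not. This gives P3.
\end{proof}

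\section{Comparison of Total Distance}

Theorem \ref{th:main} is asymptotic. Its constant is far too large for existing datasets, and we report no classification experiments. Lemma \ref{le:anybase} is already useful at the sizes tested in \cite{source}. Table \ref{tab} shows four cases. The lower bounds use only the fact that deleting $r$ rows and $r$ columns lowers $d_T$ by at most $2r$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
Dataset ($n$) & $N$ & Deterministic \cite{source} & Random \cite{source} & Lemma \ref{le:anybase}, truncated & Upper bound\\ \hline
Auslan (95) & 3 & 108 & 97 & $\ge126$ ($q=31$) & 128\\
Aloi (1000) & 3 & 1028 & 1204 & $\ge1324$ ($q=337$) & 1334\\
Aloi (1000) & 5 & 1250 & 1487 & $\ge1576$ ($q=211$) & 1600\\
Aloi (1000) & 7 & 1314 & 1615 & $\ge1660$ ($q=169$) & 1716\\ \hline
\end{tabular}
\caption{Total distance of square matrices}\label{tab}
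\end{table}

\section{Conclusion}

Over every alphabet of prime-power size $N\ge3$, an optimal ECOC matrix exists within $(2N)^{O(\log^*n)}$ of each large dimension $n$. This determines the maximum total distance up to an error of the same size. We do not know whether the error is bounded, or whether a comparable estimate holds when $N$ is not a prime power.

\section{Appendix}

The three parts of this appendix prove Lemma \ref{le:rules}, Theorem \ref{th:gh} and Theorem \ref{th:main}. Implied constants may depend on $N$.

\subsection{Proof of Lemma \ref{le:rules}}

If $UU^*=cI$, then $U^*U=cI$, as one sees by evaluating at each $\psi$ and each $|z|=1$. Paraunitary matrices are closed under products, Kronecker products, $*$ and substitutions $z\mapsto z^j$. Put $\Delta_K(z)=\operatorname{diag}(1,z,\dots,z^{K-1})$. We write $S\oplus T$ for a sumset in which all sums are distinct.

The first lemma provides the substitute for the sign $-1$.

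\begin{lemma}\label{le:sign}
There are GH matrices $F_{00},F_{01},F_{10},F_{11}$ of order $N^2$ with $F_{00}F_{10}^*+F_{01}F_{11}^*=0$.
\end{lemma}
\begin{proof}
On $\F_N^2$ let $Q_0(y)=y_1y_2$, and let $Q_1$ be the norm form of $\F_{N^2}/\F_N$. The polar forms $B_j(x,y)=Q_j(x+y)-Q_j(x)-Q_j(y)$ are nondegenerate in every characteristic. The norm takes each nonzero value $N+1$ times, and we find
\[
\sum_y\langle Q_j(y)\rangle=(-1)^jN .
\]
Choose invertible linear maps $L_j$ with $B_j(L_jx,x')=B_0(x,x')$, and set
\[
F_{0j}(x,y)=\langle Q_j(L_jx+y)\rangle,\qquad F_{1j}(x',y)=\langle B_j(x',y)-Q_j(x')\rangle .
\]
Up to multiplying rows and columns by symbols, each matrix is the table of a nondegenerate bilinear form, so it is a GH matrix. The identity
\[
Q_j(L_jx+y)-B_j(x',y)+Q_j(x')=Q_j(L_jx+y-x')+B_0(x,x')
\]
gives $(F_{0j}F_{1j}^*)(x,x')=(-1)^jN\langle B_0(x,x')\rangle$.
\end{proof}

Thus $F=(F_{ij})$ is a GH matrix of order $2N^2$. Kronecker products give GH matrices $H_h$ of order $h=N^6$ and of every order $h=b^t$. If $U$ is a $(K,[m])$-array and such an $h$ divides $K$, then
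\begin{equation}\label{eq:stretch}
\bigl(I_{K/h}\otimes H_h\Delta_h(z^m)\bigr)U\quad\text{is a $(K,[hm])$-array.}
\end{equation}

Next we make two arrays commute while keeping them flat.

\begin{lemma}\label{le:commute}
Let $k$ be a power of $b$, let $U$ be a $(Kk,S)$-array and let $V$ be a $(k,T)$-array. Let $f,g$ be integers for which the sums $S'=S\oplus f[k]$ and $T'=T\oplus g[k]$ are direct. Then there are a $(Kk^2,S')$-array $A$ and a $(k^2,T')$-array $B'$ such that $A$ commutes with $I_K\otimes B'$.
\end{lemma}
\begin{proof}
Define $\Phi$, with rows and columns indexed by $\Z_k^2$, by $\Phi_{(s,\tau),(i,j)}=H_k(\tau,i)$ if $j-i=s$, and $0$ otherwise. Then $\Phi\Phi^*=kI$. For a $k\times k$ matrix $M$, the entries of $\Phi(M\otimes I_k)\Phi^*$ and $\Phi(I_k\otimes M)\Phi^*$ in position $((s,\tau),(s',\tau'))$ are
\[
\sum_jH_k(\tau,j-s)\overline{H_k(\tau',j-s')}\,M_{j-s,j-s'}
\quad\text{and}\quad
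\sum_iH_k(\tau,i)\overline{H_k(\tau',i)}\,M_{i+s,i+s'} .
\]
Each sum takes exactly one entry from every row of $M$ and multiplies it by a symbol. Put $\hat U=(I_K\otimes\Delta_k(z^f))U$ and $\hat V=\Delta_k(z^g)V$. Applying this observation to $\hat V$ and to the $k\times k$ blocks of $\hat U$ shows that
\[
A=(I_K\otimes\Phi)(\hat U\otimes I_k)(I_K\otimes\Phi)^*,\qquad B'=\Phi(I_k\otimes\hat V)\Phi^*
\]
are flat with the stated supports. Both are paraunitary. Finally, $A$ commutes with $I_K\otimes B'$ because $\Phi^*\Phi=kI$ and $\hat U\otimes I_k$ commutes with $I_{Kk}\otimes\hat V$.
\end{proof}

\begin{lemma}\label{le:add}
Let $A,B,P,P'$ be paraunitary of order $d$, with $AB=BA$. Suppose that for some integer $\sigma$ the matrices $PAP'$, $PBP'$, $PB^*P'$, $PA^*P'$ are flat with supports $[\ell]$, $[\ell']$, $\sigma-[\ell']$, $\sigma-[\ell]$. Then a $(bd,[b(\ell+\ell')])$-array exists.
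\end{lemma}
\begin{proof}
The matrix
\[
\begin{bmatrix}A\otimes F_{00}&B\otimes F_{01}\\ B^*\otimes F_{10}&A^*\otimes F_{11}\end{bmatrix}
\]
is paraunitary. Indeed, its two block rows have the same scalar Gram matrix, and their inner product is $AB\otimes F_{00}F_{10}^*+BA\otimes F_{01}F_{11}^*=0$. Multiply every block by $P\otimes I$ on the left and by $P'\otimes I$ on the right. Then multiply block $(i,j)$ by $z^{\theta_{ij}}$, where
\[
\theta_{00}=0,\quad\theta_{01}=\ell,\quad\theta_{10}=\ell+2\ell'-\sigma-1,\quad\theta_{11}=\theta_{01}+\theta_{10}.
\]
The last step multiplies one block row and one block column by powers of $z$, so the result $(W_{ij})$ is paraunitary. Its blocks are flat. Their supports are consecutive intervals of lengths $\ell,\ell',\ell',\ell$ that partition $[2(\ell+\ell')]$.

It follows that the $2\times2$ block matrix with blocks
\[
W'_{uv}=\sum_{i,j}W_{ij}\otimes F_{ui}\otimes F_{jv}
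\]
is flat with support $[2(\ell+\ell')]$. It has order $2dN^6=bd$. It is also the product of the three paraunitary block matrices $(I\otimes F_{ui}\otimes I)$, $(W_{ij}\otimes I\otimes I)$ and $(I\otimes I\otimes F_{jv})$. Now apply \eqref{eq:stretch} with $h=N^6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:rules}]
For (a), use the $(b^t,[1])$-array $H_{b^t}$, formula \eqref{eq:stretch} with $h=b$, and the Kronecker product with $H_b$.

For (b) and (c), let $k=b^t$, and let $U$ and $V$ be a $(k,[m])$-array and a $(k,[m'])$-array, where $x=km$ and $y=km'$. Then $U(z)\Delta_k(z^m)V(z^{km})$ is a $(k,[kmm'])$-array, which proves (b). Lemma \ref{le:commute} with $K=1$, $f=m$, $g=m'$ gives commuting arrays of order $k^2$ with supports $[x]$ and $[y]$. Lemma \ref{le:add} with $P=P'=I$ and $\sigma=0$ then proves (c).

For (d), put $K=b^t$, $k=b^{u+3}$ and $h=b^2(K+1)$. Let $U_0$ be a $(K,[m])$-array with $x=Km$, and let $V_0$ be a $(b^u,[m'])$-array with $y=b^um'$. By (a) there is a $(k,[b^2])$-array $U_1$. Applying (c) to $bK,b\in\cS_1$ gives a $(b^3,[h])$-array $V_1$. Apply Lemma \ref{le:commute} to
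\[
U=U_0(z^{b^2K^2})\otimes U_1(z),\qquad V=V_0(z^{hK})\otimes V_1(z),
\]
with $f=b^2K^2m$ and $g=hKm'$. We obtain commuting matrices $A$ and $B=I_K\otimes B'$, where $A$ and $B'$ have supports
\[
S'=[b^2]\oplus b^2K^2[km],\qquad T'=[h]\oplus hK[km'].
\]
Take $P=H_K\Delta_K(z^{b^2})\otimes I_{k^2}$ and $P'=\Delta_K(z^{b^2K})H_K\otimes I_{k^2}$. Then $PAP'$ is flat with support $S'\oplus b^2[K^2]=[\ell]$, where $\ell=b^{t+u+5}x$. Also $PBP'=H_K\Delta_K(z^h)H_K\otimes B'$ is flat with support $T'\oplus h[K]=[\ell']$, where $\ell'=b^{t+5}(K+1)y$.

Both $b^2[K^2]$ and $h[K]$ are invariant under $j\mapsto\sigma-j$ for $\sigma=h(K-1)$. Hence $PA^*P'$ and $PB^*P'$ are flat with supports $\sigma-[\ell]$ and $\sigma-[\ell']$. Lemma \ref{le:add} with $d=b^{t+2u+6}$ proves (d).
\end{proof}

\subsection{Proof of Theorem \ref{th:gh}}

From here on the argument is arithmetic. Let $\cT_t$ consist of $0$ and the positive integers $x$ with $b^{2t}x\in\cS_t$. We must show that $x\in\cT_t$ for some $t=O(\log^*x)$. Lemma \ref{le:rules} gives the following facts.
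\begin{itemize}
\item[T1.] $1\in\cT_1$, $\cS_t\subset\cT_t\subset\cT_{t+1}$ and $b\cT_t\subset\cT_t$. If $x$ is an integer and $b^jx\in\cT_t$ with $j\ge0$, then $x\in\cT_{t+j}$.
\item[T2.] A sum of at most $s$ members of $\cT_t$ lies in $\cT_{4st}$.
\item[T3.] A product of at most $k$ members of $\cT_t$, multiplied by $b^{2tk}$, lies in $\cT_t$.
\end{itemize}
Here T1 follows from rule (a), and T3 from (a) and (b). Rule (c) gives $\cT_t+\cT_t\subset\cT_{2t+1}$, so a sum of $2^j$ members lies in $\cT_{2^j(t+1)-1}$. This proves T2.

We begin by finding many orders.

\begin{lemma}\label{le:dense}
Fix $\varepsilon>0$. For every large $Y$ there is $t=O_\varepsilon(\log^*Y)$ with $|\cS_t\cap[1,Y]|\ge Y^{1-\varepsilon}$.
\end{lemma}
\begin{proof}
\emph{Starting point.} We use the greedy argument of \cite[Section 3]{young}, cf.\ \cite{mark}. By rule (c), $b^5(b^j+1)\in\cS_3$ for all $j\ge1$. So $\cS_3$ contains $b^i\beta^j$ for $i\ge3$ and $j\ge0$, where $\beta=b^5(b+1)$. Since $\log\beta/\log b$ is irrational, $\cS_3$ meets $[(1-\eta)x,x]$ for each fixed $0<\eta<1$ and all large $x$. Greedy subtraction writes every positive integer up to $X$ as a sum of at most $\log X/\log(1/\eta)+O_\eta(1)$ members of $\cS_3\cup\{1\}$. By T2, all these integers lie in one set $\cT_t$ with $t=o(\log X)$. Taking $y=b^{2t}X$, we get arbitrarily large $y$ with
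\begin{equation}\label{eq:start}
|\cS_t\cap[1,y]|\ge y^{1-o(1)},\qquad t=o(\log y).
\end{equation}

\emph{Inductive step.} Suppose $A=\cS_t\cap[1,y]$ has at least $y^{1-\delta}$ elements, with $0\le\delta\le1$. Put $\ell=\log y$, and suppose $\rho=\ell^{-1/6}+t/\ell$ is sufficiently small. We claim that
\begin{equation}\label{eq:step}
|\cS_{t+21}\cap[1,Y]|\ge Y^{1-\delta-O(\rho)}\quad\text{whenever }\ \ell^2\le\log Y\le\exp(\ell^{1/6}).
\end{equation}

Let $r=\lceil\ell^{1/3}\rceil$. For $J\subset\{1,\dots,r\}$, the number $c_J=b^{5r}\prod_{j\in J}(b^j+1)$ lies in $\cS_3$ and is at most $b^{7r^2}$. These numbers are distinct. To see this, cancel $b^{5r}$ and the common factors from $c_J=c_{J'}$, and reduce modulo $b^{j+1}$, where $j$ is the least remaining index. Let $\mathcal C$ be the set of the $2^r$ numbers $b(b^t+1)c_J$, and let $W=\max\mathcal C$. Then $\log W=O(\rho\ell)$, so $2W\le y$. Rule (c) gives $b^8(c_J+c_{J'})\in\cS_7$, and rule (d) with $u=7$ gives
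\begin{equation}\label{eq:shift}
b^{2t+34}(x+c+c')\in\cS_{t+21}\qquad(x\in A;\ c,c'\in\mathcal C).
\end{equation}

Put $P=2^{r/2}$, and let $s(a)$ be the largest divisor of $a$ with no prime factor above $P$. Fix $x\in A$ and choose $c,c'\in\mathcal C$ independently and uniformly. By Cauchy--Schwarz, $\Pr(d\mid x+c+c')\le\Pr(d\mid c-c')$ for every $d$. Separating the cases $c\ne c'$ and $c=c'$, we find
\[
\mathbb E\log s(x+c+c')\le\sum_{p\le P,\ p^j\le2y}\Pr(p^j\mid c-c')\log p\le\log W+2^{-r}P\log(2y)\le\log W+1 .
\]
So for each $x\in A$ some choice has $s(x+c+c')\le3W$. The chosen sums form a set $B\subset[1,2y]$ with $|B|\ge|A|/(2W)$.

Let $k\le\exp(\ell^{1/6})$. An integer has at most
\[
(3W)^k\,k^{k\log(2y)/\log P}=\exp(O(\rho k\ell))
\]
representations $a_1\cdots a_k$ with $a_i\in B$. Indeed, a representation is determined by the numbers $s(a_i)$ together with an allocation to the $k$ positions of the prime factors above $P$, of which there are at most $k\log(2y)/\log P$. Hence there are at least $\exp(k\ell(1-\delta-O(\rho)))$ distinct products. Multiplied by $b^{(2t+34)k}$, they lie in $\cS_{t+21}$ by \eqref{eq:shift} and rule (b). They are then at most $\exp(k\ell')$, where $\ell'=\log(2yb^{2t+34})=\ell(1+O(\rho))$. Taking $k=\lfloor\log Y/\ell'\rfloor$ proves \eqref{eq:step}.

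\emph{Iteration.} Take $\ell_0=\log y$ and $t_0=t$ from \eqref{eq:start}. Put $\ell_{j+1}=\exp(\ell_j^{1/6}/2)$ and $t_j=t_0+21j$. At step $j$, the range of $\log Y$ in \eqref{eq:step} is $[\ell_j^2,\ell_{j+1}^2]$. It contains $\ell_{j+1}$, so the step can be repeated, and these ranges cover all large values. The total loss $\sum_jO(\ell_j^{-1/6}+t_j/\ell_j)$ tends to $0$ as the initial $y$ grows. Fix that $y$ so that the exponent stays above $1-\varepsilon$. Since $\ell_{j+2}\ge\exp(\ell_j)$, a given $Y$ is reached in $O(\log^*Y)$ steps.
\end{proof}

The next lemma turns dense sets at a sequence of scales into a long progression.

\begin{lemma}\label{le:circle}
For every sufficiently large $Y_*$ there are positive integers $D,\Lambda,s$, depending only on $Y_*$ and $b$, with the following property. Suppose $Y_*\le Y_1\le Y_*^4$ and $Y_i^2\le Y_{i+1}\le Y_i^4$ for $1\le i<k$. Let $A_i\subset[Y_i,(1+2^{-i})Y_i]$, for $1\le i\le k$, be sets of integers such that
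\begin{enumerate}[(i)]
\item $|A_i|\ge Y_i^{199/200}$;
\item no member of $A_i$ has a prime factor less than $i^4$;
\item for each $d\ge1$, at most $d^{-1/2}|A_i|$ members of $A_i$ are divisible by $d$.
\end{enumerate}
Put $Z=Y_1\cdots Y_k$, and let $\mathcal A=A_1\cdots A_k$ be the product set. If $Z$ is large in terms of $Y_*$, then every multiple of $D$ in $[\Lambda Z^2,4b\Lambda Z^2]$ is a sum of at most $s$ products $aa'$ with $a,a'\in\mathcal A$.
\end{lemma}
\begin{proof}
In this proof implied constants are absolute. We write $\tau$ for the divisor function, $\|\cdot\|$ for the distance to $\Z$, and $\e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$. Choose all $a_i,a_i'\in A_i$ independently and uniformly. Put $x_j=a_1\cdots a_j$, $x_j'=a_1'\cdots a_j'$ and $Z_j=Y_1\cdots Y_j$. Then $Z_j\le x_j\le3Z_j\le3Y_j^2$ and $Z_{j+1}\le Z_j^5$.

\emph{Two probability bounds.} For $Y_*$ large, $\tau(v)\le Y_j^{1/200}$ for all $v\le3Y_j^2$. Summing over the possible divisors $a_j$ of $v$, and using (i) and induction, gives
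\begin{equation}\label{eq:mass}
\Pr(x_j=v)\le Z_j^{-99/100}\quad\text{for all }v.
\end{equation}
If $d\mid a_{j+1}\cdots a_k$, then $d=\prod d_i$ with $d_i\mid a_i$. By (ii), a prime $p$ can occur only at indices $i\le p^{1/4}$, so at most $d^{1/4}$ factorizations are possible. Thus (iii) gives
\begin{equation}\label{eq:div}
\Pr(d\mid a_{j+1}\cdots a_k)\le d^{-1/4}.
\end{equation}

\emph{A bilinear estimate.} Let $\fM(Z,Q)$ be the set of $\alpha\in\mathbb R/\Z$ with $\|q\alpha\|\le Q/Z^2$ for some integer $1\le q\le Q$. Its measure is at most $2Q^2/Z^2$. By Dirichlet's theorem it is the whole circle when $Q\ge Z$.

Let $1\le R\le Z_j$ and $\gamma\notin\fM(Z_j,R)$. Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le Z_j^2/R$ and $|q\gamma-a|\le R/Z_j^2\le1/q$. Necessarily $q>R$. Splitting into blocks of $q$ consecutive integers gives the standard bound
\[
\sum_{|h|\le3Z_j}\min\bigl(3Z_j,\|h\gamma\|^{-1}\bigr)\ll(Z_j/q+1)(Z_j+q\log 2q)\ll\frac{Z_j^2\log Z_j}{R}.
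\]
The left side bounds the absolute row sums of the Gram matrix of $(\e(\gamma vv'))_{1\le v,v'\le3Z_j}$, and so bounds the square of the operator norm of this matrix. By \eqref{eq:mass}, the distribution of $x_j$ has squared Euclidean norm at most $Z_j^{-99/100}$. Therefore
\begin{equation}\label{eq:bilinear}
|\mathbb E\,\e(\gamma x_jx_j')|\ll Z_j^{1/100}\bigl(R^{-1}\log Z_j\bigr)^{1/2}.
\end{equation}

\emph{Fourier decay.} Put $\phi(\alpha)=\mathbb E\,\e(\alpha x_kx_k')$. We claim that
\begin{equation}\label{eq:decay}
|\phi(\alpha)|\ll Q^{-1/20}\quad\text{for }Q\ge Y_1\text{ and }\alpha\in\fM(Z,2Q)\setminus\fM(Z,Q).
\end{equation}
Here $Q<Z$. Write $\alpha=a/q+\beta$ with $\gcd(a,q)=1$, $q\le2Q$ and $q|\beta|\le2Q/Z^2$. Let $j$ be least with $Z_j\ge Q$, so that $Z_j\le Q^5$. Put $R=Q^{1/4}$ and $w=(x_k/x_j)(x_k'/x_j')$. The integer $w$ is independent of $(x_j,x_j')$ and lies in $[Z^2/Z_j^2,9Z^2/Z_j^2]$. By \eqref{eq:bilinear}, the values of $w$ with $\alpha w\notin\fM(Z_j,R)$ contribute $O(Q^{1/20-1/8}\sqrt{\log Q})=O(Q^{-1/20})$ to $\phi(\alpha)$.

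For any other $w$ there is $1\le r\le R$ with $\|r\alpha w\|\le R/Z_j^2$. Since $r|\beta|w\le18RQ/(qZ_j^2)<1/2$, we have
\[
\|raw/q\|\le20RQ/(qZ_j^2)<1/q .
\]
So $q\mid rw$. It follows that $r|\beta|w=\|r\alpha w\|\le R/Z_j^2$, and hence $|\beta|\le R/Z^2$. As $\alpha\notin\fM(Z,Q)$, this forces $q>Q^{3/4}$. Thus $\gcd(q,w)\ge q/r>Q^{1/2}$, and one of $x_k/x_j$ and $x_k'/x_j'$ is divisible by a divisor of $q$ exceeding $Q^{1/4}$. By \eqref{eq:div}, this has probability at most $2\tau(q)Q^{-1/16}\ll Q^{-1/20}$. This proves \eqref{eq:decay}.

\emph{The progression.} Let $f$ be the distribution of a sum of $60$ independent copies of $x_kx_k'$. It is supported in $[60Z^2,540Z^2]$, so $f(u)\ge1/(540Z^2)$ for some $u$ in that interval. Let $Q_0\ge Y_*^4$ be an integer and put $D=Q_0!$. Summing \eqref{eq:decay} over $Q=Q_0,2Q_0,4Q_0,\dots$ shows that the integral of $|\phi|^{60}$ outside $\fM(Z,Q_0)$ is $O(1/(Q_0Z^2))$. If $h\ge0$ is a multiple of $D$, then $\|h\alpha\|\le hQ_0/Z^2$ on $\fM(Z,Q_0)$. Fourier inversion now gives
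\[
|f(u+h)-f(u)|\ll\frac{hQ_0^3}{Z^4}+\frac1{Q_0Z^2}.
\]
Fix $Q_0$ so large that $f(u+h)>0$ for all such $h\le Z^2/Q_0^4$. For large $Z$, the greatest such $h$, say $h_0$, is at least $Z^2/(2Q_0^4)$.

If $D\mid i$, adding $i$ copies of this progression shows that every multiple of $D$ in $[iu,i(u+h_0)]$ is a sum of $60i$ products. For $i\ge i_0=1080DQ_0^4$ we have $ih_0\ge Du$, so the intervals for $i$ and $i+D$ meet. Put $\Lambda=540i_0$. The intervals with $D\mid i$ and $i_0\le i\le4b\Lambda$ cover $[\Lambda Z^2,4b\Lambda Z^2]$, so we may take $s=240b\Lambda$.
\end{proof}

We apply this lemma twice. In the first application, conditions (ii) and (iii) are secured by removing a common divisor from each set.

\begin{lemma}\label{le:first}
For every large $Y$ there are $t=O(\log^*Y)$ and a positive integer $h\le Y^{1/500}$ such that all multiples of $h$ in $[Y,4Y]$ lie in $\cT_t$.
\end{lemma}
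\begin{proof}
Put $\varepsilon=10^{-4}$ and fix a large constant $X_*$. Choose $X_1,\dots,X_k$ with $X_{i+1}=X_i^3$, $X_k=Y^{(1-\varepsilon)/3}$ and $X_*\le X_1<X_*^3$. Then $i=O(\log\log X_i)$ and $(\prod X_i)^2=Y^{1-\varepsilon}/X_1$. By Lemma \ref{le:dense} and T1, there is $t=O(\log^*Y)$ with $|\cT_t\cap[1,X_i]|\ge X_i^{1-\varepsilon}$ for all $i$.

Classify the members of $\cT_t\cap[1,X_i]$ by the interval $[(1+2^{-i})^j,(1+2^{-i})^{j+1})$ containing them, and by their largest divisor composed of primes below $i^4$. The number of classes is $O(2^i\log X_i)\,(1+\log_2X_i)^{i^4}$, which is at most $X_i^\varepsilon$ for $X_*$ large. Take a class $E$ with $|E|\ge X_i^{1-2\varepsilon}$, and let $g_0$ be the divisor attached to it. Among the multiples $g$ of $g_0$, let $g_i$ maximize $g^{1/2}|E\cap g\Z|$. Put
\[
A_i=(E\cap g_i\Z)/g_i,\qquad Y_i=\min A_i .
\]
Then $A_i\subset[Y_i,(1+2^{-i})Y_i]$. Condition (ii) holds because $g_0\mid g_i$, and (iii) holds by maximality. Moreover,
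\[
X_i^{1-2\varepsilon}\le g_i^{1/2}|A_i|\le X_ig_i^{-1/2}.
\]
Hence $g_i\le X_i^{4\varepsilon}$, $|A_i|\ge X_i^{1-4\varepsilon}$ and $X_i^{1-5\varepsilon}\le Y_i\le X_i/g_i$. So Lemma \ref{le:circle} applies with $Y_*=X_*^{3/4}$.

Put $G=b^{4tk}\prod g_i^2$. By T3, $Gaa'\in\cT_t$ for all $a,a'\in\mathcal A$. By T2, all multiples of $GD$ in $[M,4bM]$ lie in $\cT_{4st}$, where $M=G\Lambda Z^2$. Since $b^{4tk}=Y^{o(1)}$, we have $GD\le Y^{5\varepsilon}$ and $Y^{1-7\varepsilon}\le M\le Y$ for large $Y$. Let $b^j$ be the largest power of $b$ with $b^jM\le Y$. Then $[b^jM,4b^{j+1}M]$ contains $[Y,4Y]$. By T1 we may take $h=b^jGD\le Y^{12\varepsilon}$, with $4st$ in place of $t$.
\end{proof}

Adding $1$ to these progressions gives sets from which no divisor has to be removed. Put $\lambda(L)=\lceil(\log L)^2\rceil$.

\begin{lemma}\label{le:second}
There is $L_*$ such that, for every integer $L\ge L_*$, all multiples of $b^{\lambda(L)}$ in $[0,b^L]$ lie in $\cT_t$ for some $t=O(\log^*L)$.
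\end{lemma}
\begin{proof}
Fix a large $Y_*$, take $D,\Lambda,s$ from Lemma \ref{le:circle}, and let $x$ be a large integer. With $Y_{i+1}=Y_i^3$, the product $Z=Y_1^{(3^k-1)/2}$ takes every large real value as $k$ and $Y_1\in[Y_*,Y_*^4]$ vary. Choose them so that $\Lambda Z^2=x/2$.

Let $h_i$ be given by Lemma \ref{le:first} at $Y_i$. Let $A_i$ be the set of integers in $[Y_i+1,(1+2^{-i})Y_i]$ congruent to $1$ modulo $h_i\cdot(i^4)!$. By T2, all the $A_i$ lie in one $\cT_t$ with $t=O(\log^*x)$. Condition (i) holds because $i=O(\log\log Y_i)$, and (ii) is clear. Each $A_i$ is a progression whose terms are coprime to its difference. For $2\le d\le2Y_i$, the proportion of its terms divisible by $d$ is therefore at most $1/d+1/|A_i|\le d^{-1/2}$. For larger $d$ it is zero. This gives (iii).

By Lemma \ref{le:circle}, $x$ is a sum of at most $s$ products $aa'$ and fewer than $D$ ones. By T3 and T2, $b^{4tk}x\in\cT_{4(s+D)t}$. If $x\le b^L$, then $t=O(\log^*L)$ and $k=O(\log L)$, so $4tk\le\lambda(L)$ for large $L$. Thus T1 gives the assertion for $b^{\lambda(L)}x$. Bounded values of $x$ are sums of boundedly many ones and are covered by T1 and T2.
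\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gh}]
It remains to reduce the power $b^{\lambda(L)}$. Enlarge $L_*$ so that $\lambda(L)\le L/2$ for $L\ge L_*$. Let $x$ be large, with $b^{L-1}\le x<b^L$. Put $L_0=L$ and $L_{i+1}=\lambda(L_i)$, and stop at the first $L_k<L_*$. Then $k=O(\log^*x)$.

Write $x=x'+x''$ with $x'\equiv1\pmod{b^{L_k}}$ and $0\le x''<b^{L_*}$. For $i=k-1,\dots,1$ in turn, choose a multiple $u_i$ of $b^{L_{i+1}}$ in $[0,b^{L_i})$ with
\[
\prod_{j=i}^{k-1}(1+u_j)\equiv x'\pmod{b^{L_i}}.
\]
This is possible because the product over $j>i$ is coprime to $b$ and congruent to $x'$ modulo $b^{L_{i+1}}$. The full product $y=\prod_{j=1}^{k-1}(1+u_j)$ satisfies $y\le b^{2L_1}\le x'$, and $b^{L_1}$ divides $x'-y$. By Lemma \ref{le:second} and T2, the numbers $x'-y$, $x''$ and all $1+u_j$ lie in one $\cT_t$ with $t=O(\log^*x)$. By T1--T3, $b^{2tk}x\in\cT_{12t}$.

Small integers are again sums of boundedly many ones. So for every $m\ge2$ there are an integer $E\ge L_*$ with $E=O((\log^*m)^2)$ and a level $t=O(\log^*m)$ such that
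\[
b^Ex\in\cT_t\quad\text{for all integers }0\le x\le m .
\]
Now write $b^{\lambda(E)}m=b^Ex+v$ with $0\le v<b^E$. Then $x\le m$, and $v$ is a multiple of $b^{\lambda(E)}$, so Lemma \ref{le:second} applies to $v$. By T2, $b^{\lambda(E)}m\in\cT_{t'}$ with $t'=O(\log^*m)$. By T1, $m\in\cT_{t'+\lambda(E)}$, and $\lambda(E)=O(\log^*m)$.

Hence there is $C_0$ with $m\in\cT_t$ for all $t\ge\max(1,C_0\log^*m)$, and then $b^{2t}m$ is the order of a GH matrix. The last assertion follows because $b^2$ divides $(2N)^{12}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Take $C=24C_0$. In case (a) put $n'=n$. A GH matrix of this order exists by Theorem \ref{th:gh}, or, if $n$ is a power of $N$, as a Kronecker power of the multiplication table of $\F_N$. In case (b) let $n'$ be the least multiple of $\Gamma(n)$ with $n'\ge n$. For large $n$ we have $n'\le2n$, so $\log^*n'\le2\log^*n$, and Theorem \ref{th:gh} gives a GH matrix of order $n'$.

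Add to each row $x$ an independent uniform constant $a_x\in\F_N$. The result is still a GH matrix. Let $M$ be its upper left $n\times n$ submatrix. For every choice of the constants,
\[
d_r(M),\ d_c(M)\ge(1-1/N)n'-(n'-n)\ge(1-1/N)n-\Gamma(n).
\]
In case (a) all distances equal $(1-1/N)n$, so $M$ is optimal by Lemma \ref{le:plotkin}.

It remains to obtain P3 and P4. Let $u,v$ be two distinct columns of the original GH matrix. Among the first $n$ rows, every element of $\F_N$ occurs as $v_x-u_x$ at least $h=n'/N-(n'-n)$ times. For a permutation $f$ of $\F_N$, let $\pi(g)$ be the proportion of $a\in\F_N$ with $f(a)-a=g$. The probability that $f$ carries the first of the corresponding columns of $M$ to the second is
\[
\prod_{x=1}^{n}\pi(v_x-u_x)\le\Bigl(\prod_{g\in\F_N}\pi(g)\Bigr)^h\le N^{-Nh},
\]
by the inequality of arithmetic and geometric means. A given column is constant with probability $N^{1-n}$. So P3 or P4 fails with probability at most
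\[
\binom n2N!\,N^{-Nh}+nN^{1-n}.
\]
In case (b) we have $Nh=n-o(n)$, and this bound tends to $0$. In case (a) we have $Nh=n\ge2N\ge6$ and $N!\le N^{n/2-1}$. The bound is then at most $\binom n23^{-n/2-1}+n3^{1-n}<1$. In both cases some choice of the constants satisfies P3 and P4. The final assertion follows from (b) and Lemma \ref{le:plotkin}.
\end{proof}

\end{document}
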